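# On the limits of identifying optimal eigenvector bases for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mohammad-Nezhad and Terlaky approximate the optimal partition of a semidefinite optimization problem by eigenvectors of interior solutions. Assuming a unique optimal solution, they measure the accuracy through a Hölderian error bound for the optimality conditions written in eigenvalues and eigenvectors, whose exponent they leave unestimated. We determine the worst-case order of this exponent for problems of order $n$ with independent constraints and primal and dual interior points. It is $\Theta(2^{-n})$ under uniqueness and $2^{-\Theta(n^2)}$ in general. The latter order already occurs for strictly complementary problems with data in $\{0,\pm1,2\}$, at eigenvector bases of arbitrarily well centered dual slack matrices. Along the central path itself, known results give convergence at rate $O(\sqrt\mu)$ when the degree of singularity is at most two. We construct problems of degree three whose dual central path converges at rate $\mu^{2^{11-n}}$, and others whose eigenvector bases approach the optimal ones at rate $\mu^{O(1/n)}$. These negative results concern bases and limit points. The subspaces of the optimal partition obey Sturm's exponent, with or without uniqueness.

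**KEYWORDS**

Semidefinite optimization; Optimal partition; Eigenvector basis; Error bound; Degree of singularity

## 1. Introduction

We study the pair of semidefinite optimization (SDO) problems

$$(P)\qquad \min\{C\bullet X \mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^Ty \ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},$$

where all matrices are real symmetric of order $n\ge2$ and $C\bullet X=\operatorname{trace}(CX)$. Every problem considered below satisfies two conditions.

**Assumption 1.** The matrices $A^1,\dots,A^m$ are linearly independent.

**Assumption 2.** There is a feasible $(X,y,S)$ with $X,S\succ0$.

The two problems then have a common optimal value $z^*$ and nonempty compact optimal sets. We write $\mathcal P^*$ for the set of optimal $X$ and $\mathcal S^*$ for the set of optimal $S$. For $\mu>0$, the central solution $(X^\mu,y^\mu,S^\mu)$ is the feasible solution with $X^\mu S^\mu=\mu I$. Its component $y^\mu$ maximizes $b^Ty/\mu+\log\det S$.

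As $\mu\to0$, the central solutions converge to a maximally complementary optimal solution $(X^{**},y^{**},S^{**})$ (Halická et al. 2002). The optimal partition consists of the range $\mathcal B$ of $X^{**}$, the range $\mathcal N$ of $S^{**}$, and $\mathcal T=(\mathcal B+\mathcal N)^\perp$. For $\xi>1$, the neighborhood $\mathcal N_\kappa(\xi)$ consists of the strictly feasible solutions with $\lambda_{\max}(XS)\le\xi\lambda_{\min}(XS)$.

Optimal matrices $X$ and $S$ commute. As in Alizadeh et al. (1998), optimality can therefore be expressed in the variables $\zeta=(Q,\lambda,y,\omega)$:

$$\begin{aligned}
&Q^TQ=I,\qquad A^i\bullet Q\operatorname{Diag}(\lambda)Q^T=b_i\quad(i=1,\dots,m),\\
&\sum_{i=1}^m y_iA^i+Q\operatorname{Diag}(\omega)Q^T=C,\\
&\lambda_j\omega_j=0,\quad \lambda_j\ge0,\quad\omega_j\ge0\quad(j=1,\dots,n).
\end{aligned}\tag{1}$$

Let $\mathcal C^*$ be the solution set of (1), and let $\operatorname{res}(\zeta)$ be the Euclidean norm of the vector of constraint violations.

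**Definition 1.1.** A number $\upsilon>0$ is *admissible* if every compact set has a constant $\rho$ such that $\operatorname{dist}(\zeta,\mathcal C^*)\le\rho\operatorname{res}(\zeta)^\upsilon$ on that set. The supremum of the admissible numbers is denoted by $\upsilon^*$.

### 1.1. Motivation and related works

Once the component $Q$ of a point of $\mathcal C^*$ is known, the other components can be found by linear optimization. It is thus natural to ask how closely the eigenvectors of an interior solution approximate such a basis.

Mohammad-Nezhad and Terlaky (2018) take this route in their Theorem 3.13. Assuming a unique optimal solution, they bound the error in the optimal partition by the distance of a central solution to $\mathcal C^*$. They then apply the error bound of Luo and Pang (1994), which supplies an admissible $\upsilon$ but no value for it. Their Remark 8 notes the lack of an estimate for $\upsilon$. The discussion that ends in their Remark 9 examines whether uniqueness can be dropped.

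In the matrix variables the worst case is understood. Sturm (2000) proved an error bound with exponent $2^{-d}$, where $d\le n-1$ is the degree of singularity, and showed that $2^{1-n}$ can be attained. Sremac et al. (2021) and Pataki (2026) study the relation between $d$ and the distance to the optimal set further.

The distance of the central path to its limit is $O(\mu)$ under strict complementarity (Luo et al. 1998), and $O(\sqrt\mu)$ for a class of degenerate problems (da Cruz Neto et al. 2005). In general, Basu and Mohammad-Nezhad (2022) obtain an exponent $2^{-O(m+n^2)}$. The slow example they use, from de Klerk (2006), has an exponent of order $2^{-n}$ and a degree of singularity of order $n$. We know of no earlier estimate of the worst case of $\upsilon^*$, and of no earlier family of bounded degree whose central paths converge arbitrarily slowly.

Our constructions borrow several ideas. Chains of squarings appear in Khachiyan's example and in Sturm (2000). The sensitivity of eigenvectors near a multiple eigenvalue is classical (Davis and Kahan 1970). Obtaining quadratically many scalar products from one matrix product, up to negligible cross terms, goes back to Strassen (1987).

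### 1.2. Contributions

Our main result, Theorem 4.3 together with Corollary 4.4, is that for $n\ge5$

$$2^{-9n^2}\ \le\ \inf\upsilon^*\ \le\ 2^{-\lfloor(n+1)/6\rfloor^2},$$

where the infimum runs over the problems of order $n$ satisfying Assumptions 1 and 2. The left inequality follows from an effective Łojasiewicz inequality. The right one comes from an explicit strictly complementary problem with a unique primal solution. For this problem Sturm's bound holds with exponent $1/2$.

If both optimal solutions are unique, then $\upsilon^*\ge2^{-d}\ge2^{1-n}$, and the last bound is sharp up to a factor two (Theorem 2.5 and Example 2.6). Giving up uniqueness on one side thus changes the worst case of $\log(1/\upsilon^*)$ from linear to quadratic in $n$.

Our second result, Theorem 3.4, concerns exact central solutions of problems with $d=3$. For every $n\ge13$ we give such a problem with $\|S^\mu-S^{**}\|=\Theta(\mu^{2^{11-n}})$. For infinitely many $n$ we give one whose eigenvector bases are at distance $\Omega(\mu^{5/n})$ from those of all optimal solutions. Neither rate can therefore be bounded in terms of $d$, and three is the smallest degree at which this happens.

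### 1.3. Organization of the paper

Section 2 contains the general error bounds and a matrix block used in both constructions. Section 3 treats the central path. Section 4 treats its neighborhoods and proves the main result. Section 5 lists the questions that remain.

### 1.4. Notation

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The symbol $\oplus$ forms block diagonal matrices, and $(\cdot\,;\cdot)$ stacks vectors or matrices. For symmetric $Z$, let $\mathcal E(Z)$ be the set of orthogonal $Q$ for which $Q^TZQ$ is diagonal. We put

$$\mathcal E^*:=\bigcup_{\tilde S\in\mathcal S^*}\mathcal E(\tilde S),\qquad\text{so that}\qquad \operatorname{dist}\big((Q,\lambda,y,\omega),\mathcal C^*\big)\ge\operatorname{dist}(Q,\mathcal E^*).\tag{2}$$

Constants in asymptotic statements about a parameter tending to zero may depend on the problem. Constants in asymptotic statements about $n$ are absolute.

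## 2. Error bounds for eigenvector bases

The sets $\mathcal P^*$ and $\mathcal S^*$ consist of the positive semidefinite matrices in the affine spaces

$$\mathcal A_P=\{X\mid A^i\bullet X=b_i\ \forall i,\ C\bullet X=z^*\},\qquad \mathcal A_D=\Big\{C-\sum_i y_iA^i\ \Big|\ b^Ty=z^*\Big\}.$$

A facial reduction step for $\mathcal A_P$ starts from a subspace $F\subseteq\mathbb R^n$. It takes a matrix $W$ that is orthogonal to every element of $\mathcal A_P$ and whose quadratic form is positive semidefinite on $F$, and it replaces $F$ by the kernel of that restricted form. Let $d_P$ be the least number of steps leading from $\mathbb R^n$ to $\mathcal B$. Define $d_D$ in the same way from $\mathcal A_D$ and $\mathcal N$. The *degree of singularity* of the problem is $d=\max\{d_P,d_D\}$.

**Lemma 2.1** (Sturm 2000; see also Facts 2.2 and 2.3 in the arXiv version of Sremac et al. 2021). *We have $d\le n-1$. If $X\succeq0$ ranges over a bounded set and $\operatorname{dist}(X,\mathcal A_P)\le\epsilon\le1$, then $\operatorname{dist}(X,\mathcal P^*)=O(\epsilon^{2^{-d}})$, and the diagonal block of $X$ on $\mathcal B^\perp$ is $O(\epsilon^{2^{1-d}})$. The same holds for $\mathcal A_D$, $\mathcal S^*$ and $\mathcal N$.*

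The duality gap of a central solution is $n\mu$, so the lemma applies to it with $\epsilon=O(\mu)$.

**Remark 1.** For subspaces, uniqueness is not needed. Let $Q^\mu_{\mathcal B}$ hold orthonormal eigenvectors for the $\dim\mathcal B$ largest eigenvalues of $X^\mu$. Let $\Lambda$ be the diagonal matrix of these eigenvalues, and let $\Pi$ be the orthogonal projection onto $\mathcal B^\perp$. For every $\tilde X\in\mathcal P^*$,

$$\Pi Q_{\mathcal B}^\mu=\Pi(X^\mu-\tilde X)Q_{\mathcal B}^\mu\Lambda^{-1}.$$

Since $\Lambda^{-1}$ stays bounded, the distance $\|\Pi Q_{\mathcal B}^\mu\|_2$ between $\mathcal B$ and its approximation is $O(\mu^{2^{-d}})$. The same argument applies to $\mathcal N$. The bound for $\mathcal T$ follows because the three projections sum to $I$. Hence the conclusion of Theorem 3.13 in Mohammad-Nezhad and Terlaky (2018) always holds with exponent $2^{-d}$.

For bases we need three more lemmas.

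**Lemma 2.2.** *If $(\hat y,\hat S)$ is dual feasible and $z^*-b^T\hat y\le\mu$, then $\hat S\preceq(n+1)S^\mu$.*

*Proof.* We have $\mu\operatorname{trace}((S^\mu)^{-1}\hat S)=X^\mu\bullet\hat S=C\bullet X^\mu-b^T\hat y\le(n+1)\mu$. The eigenvalues of $(S^\mu)^{-1}\hat S$ are nonnegative, so each is at most $n+1$. □

**Lemma 2.3.** *For each symmetric $Z^*$ there is a constant $c$ such that $\operatorname{dist}(Q,\mathcal E(Z^*))\le c\|Z-Z^*\|$ for all symmetric $Z$ and all $Q\in\mathcal E(Z)$.*

*Proof.* We may assume that $\epsilon=\|Z-Z^*\|$ is small and that $Z^*$ is not a multiple of $I$. Let $g$ be the least gap between distinct eigenvalues of $Z^*$. A column $q$ of $Q$ with eigenvalue $\theta$ satisfies $\|(Z^*-\theta I)q\|\le\epsilon$. It is therefore within $2\epsilon/g$ of its projection onto the eigenspace of $Z^*$ whose eigenvalue is nearest to $\theta$. Gram–Schmidt orthonormalization keeps these projections in their eigenspaces and moves them by $O(\epsilon)$. □

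**Lemma 2.4** (Kurdyka and Spodzieja 2014). *Let $f$ be a real polynomial map on $\mathbb R^N$ of degree at most $e$. Near each zero of $f$, for some $c>0$,*

$$\|f(x)\|\ge c\operatorname{dist}(x,f^{-1}(0))^{e(6e-3)^{N-1}}.$$

If $f$ has a zero, a covering argument extends this inequality to any compact set.

**Theorem 2.5.**

*(a) If the primal-dual optimal solution is unique, then $2^{-d}$ is admissible.*

*(b) If $n\ge5$, then $\upsilon_0=2^{-9n^2}$ is admissible. Moreover, if $(y,S)$ is dual feasible and $z^*-b^Ty\le\epsilon\le1$, then $\operatorname{dist}(Q,\mathcal E^*)=O(\epsilon^{\upsilon_0})$ for all $Q\in\mathcal E(S)$.*

*Proof.* (a) Let $\zeta$ lie in a compact set, with $\epsilon=\operatorname{res}(\zeta)$ small. After a change of size $O(\epsilon)$, we may assume that $Q$ is orthogonal and $\lambda,\omega\ge0$. Put $X=Q\operatorname{Diag}(\lambda)Q^T$ and $S=Q\operatorname{Diag}(\omega)Q^T$.

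The linear equations hold up to $O(\epsilon)$, so $(X-X^{**})\bullet(S-S^{**})=O(\epsilon)$. Also $X\bullet S=O(\epsilon)$. Hence the nonnegative numbers $X\bullet S^{**}$ and $X^{**}\bullet S$ are $O(\epsilon)$, which places $X$ and $S$ within $O(\epsilon)$ of $\mathcal A_P$ and $\mathcal A_D$. By Lemma 2.1 and uniqueness, they are within $O(\epsilon^{2^{-d}})$ of $X^{**}$ and $S^{**}$.

Lemma 2.3, applied to $X-S$, gives $Q^*\in\mathcal E(X^{**}-S^{**})$ within $O(\epsilon^{2^{-d}})$ of $Q$. This matrix diagonalizes both $X^{**}$ and $S^{**}$, which are the positive and negative parts of their difference. The same estimate follows for $\lambda$ and $\omega$, and for $y$ by Assumption 1.

(b) Substitute $\lambda_j=\alpha_j^2$ and $\omega_j=\beta_j^2$ in (1). This gives a system $f=0$ of degree at most four in $N=n^2+2n+m$ variables. Since $m\le n(n+1)/2$ and $n\ge5$, we have $N\le2n^2$, and so $4\cdot21^{N-1}\le2^{9n^2}$.

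For $\zeta$ in a compact set, take $\alpha_j=\sqrt{\max\{\lambda_j,0\}}$ and $\beta_j=\sqrt{\max\{\omega_j,0\}}$. Then $\|f\|=O(\operatorname{res}(\zeta))$. By Lemma 2.4 there is a zero of $f$ within $O(\operatorname{res}(\zeta)^{\upsilon_0})$. Squaring is Lipschitz on bounded sets, so the first claim follows.

For the second claim, repeat the argument with the system consisting of $Q^TQ=I$, the dual equation, and $b^Ty=z^*$. The dual solutions in question form a bounded set by Assumptions 1 and 2. □

Each example below is specified by an affine matrix function $S(y)$ and a distinguished variable $w$. The problem $\max\{-w\mid S(y)\succeq0\}$ has the form $(D)$ with $C=S(0)$. A matrix $X$ satisfies its primal equations exactly when

$$X\bullet(S(y)-S(0))=w\quad\text{for all }y.\tag{3}$$

**Example 2.6** (Example 3.3 in de Klerk 2006). For $n\ge3$, let $w=y_n$ and

$$S(y)=\begin{pmatrix}1&(y_1,\dots,y_{n-1})\\(y_1,\dots,y_{n-1})^T&\operatorname{Diag}(y_2,\dots,y_n)\end{pmatrix}.$$

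The unique optimal solution has $y=0$ and $X=e_ne_n^T$. The positive vector with $y_n=\mu$ and $y_{i+1}=ny_i^2$ is feasible, so Lemma 2.2 gives $y_2^\mu=\Omega(\mu^{2^{2-n}})$. A central solution has residual $\sqrt n\,\mu$ in (1). Thus $\upsilon^*\le2^{2-n}$, and the worst case of $\upsilon^*$ under uniqueness lies in $[2^{1-n},2^{2-n}]$.

Both of our constructions use the block

$$D(G,\tau):=\begin{pmatrix}(2+\tau)I&G\\G^T&(2-\tau)I\end{pmatrix},$$

where $G$ is square. The parameter $\tau$ will be positive at interior solutions and zero at optimal ones. When $\tau=0$, rough information about an eigenvector forces an exact equation.

**Lemma 2.7.**

*(a) The eigenvalues of $D(G,\tau)$ are $2\pm\sqrt{\tau^2+\varsigma^2}$, where $\varsigma$ runs through the singular values of $G$.*

*(b) Let $H$ be symmetric. Let $(v_1;v_2;v_3)$ be an eigenvector of $D(G,0)\oplus H$ at distance less than $1/2$ from a unit vector of the form $(0;a;0)$. Then $v_2\ne0$ and $Gv_2=0$.*

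*Proof.* A singular value decomposition of $G$ splits $D(G,\tau)$ into blocks of order two, which proves (a).

In (b), write the eigenvalue as $2+\theta$. Then $Gv_2=\theta v_1$ and $G^Tv_1=\theta v_2$, so $\theta\|v_1\|^2=\theta\|v_2\|^2$. Since $\|v_1\|<1/2<\|v_2\|$, we get $\theta=0$. □

## 3. On the identification of eigenvector bases along the central path

### 3.1. Degree of singularity at most two

The following statement combines known results.

**Proposition 3.1.** *If $d\le2$, then $\|X^\mu-X^{**}\|$, $\|S^\mu-S^{**}\|$ and $\operatorname{dist}(Q^\mu,\mathcal E(S^{**}))$ are $O(\mu^{1/d})$ for all $Q^\mu\in\mathcal E(S^\mu)$.*

*Proof.* Let $d=1$. By Lemma 2.1, $S^\mu$ has $n-\dim\mathcal N$ eigenvalues of size $O(\mu)$. As many eigenvalues of $X^\mu$ stay away from zero, so $\mathcal T=\{0\}$. In this case Theorem 3.5 of Luo et al. (1998) gives distance $O(\mu)$ to the limit point.

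Let $d=2$. By Lemma 2.1, the diagonal blocks of $X^\mu$ and $S^\mu$ on $\mathcal T$ are $O(\sqrt\mu)$. Under this hypothesis da Cruz Neto et al. (2005) prove that the distance to the limit point is $O(\sqrt\mu)$.

In both cases Lemma 2.3 gives the claim about bases. □

### 3.2. A family of degree three

Fix integers $k,p\ge2$. Let $J$ be the matrix of order $p$ with ones on the superdiagonal and zeros elsewhere. The variables are $y=(w,h,u_1,\dots,u_k,x)$. With $u=(u_1;\dots;u_k)$, define

$$\begin{aligned}
S(y)={}&D(xI+J,h)\oplus\begin{pmatrix}1&h\\h&w\end{pmatrix}\oplus\begin{pmatrix}h&u^T\\u&\operatorname{Diag}(w,u_1,\dots,u_{k-1})\end{pmatrix}\\
&\oplus(u_k)\oplus\begin{pmatrix}1+x&u_k\\u_k&w\end{pmatrix}\oplus(1-x).
\end{aligned}\tag{4}$$

The order is $n=2p+k+7$. The second and third blocks make $u_k$ only slightly smaller than $\sqrt w$ along the central path. The fifth block then shifts $x$ by an amount of order $u_k^2/w$.

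**Lemma 3.2.** *The problem given by (4) satisfies Assumptions 1 and 2, and it has $d_D\le2$ and $d_P\le3$. In every dual optimal solution, $w=h=0$ and $u=0$.*

*Proof.* Each variable has a position in which no other variable occurs, which gives Assumption 1. The choice $w=1$, $h=1/2$, $u_j=1/(4k)$, $x=0$ is strictly feasible.

Let $\mathbf 1$ be the all-ones vector. Using the block sizes of (4), put

$$W=0\oplus\begin{pmatrix}0&-k/2\\-k/2&0\end{pmatrix}\oplus\begin{pmatrix}k&-\frac12\mathbf 1^T\\-\frac12\mathbf 1&I\end{pmatrix}\oplus(1)\oplus0\oplus0,$$

$$\Delta=I\oplus\operatorname{Diag}(k^2,1)\oplus0\oplus0\oplus I\oplus(1).$$

Then $W\bullet S(y)=w$ and $\Delta\bullet(S(y)-S(0))=2w$. Thus $(W+\Delta)/3$ satisfies (3). It is positive definite, which proves Assumption 2.

We have $z^*=0$, and $w=0$ forces first $h=0$ and then $u=0$.

Call a row *constant* if its diagonal entry in $S(0)$ is nonzero. Name every other row after the variable on its diagonal. Let $W_0$ be the diagonal indicator matrix of the three $w$-rows. Both $W_0/3$ and $S(0)$ are optimal. Hence $\mathcal B$ contains the coordinate subspace of the $w$-rows, and $\mathcal N$ contains that of the constant rows.

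The matrices $W_0$ and $W$ are orthogonal to $\mathcal A_D$. The step with $W_0$ removes the $w$-rows. After their removal, $W$ vanishes on the constant rows and is positive definite on the others. Therefore $d_D\le2$.

For $\mathcal A_P$, use in turn $S(0)$, the coefficient matrix of $h$, and the sum of the coefficient matrices of $u_1,\dots,u_k$. They are orthogonal to $\mathcal A_P$ by $z^*=0$ and (3). The first removes the constant rows. The second is then the indicator of the $h$-row and removes it. The third is then the indicator of the $u$-rows. Only the $w$-rows remain, so $d_P\le3$. □

**Lemma 3.3.** *Along the central path of (4),*

$$w^\mu=\Theta(\mu),\qquad h^\mu=\Theta(\mu^{1/2}),\qquad u_j^\mu=\Theta(\mu^{1/2+2^{-j-1}}),\qquad x^\mu=\Theta(\mu^{2^{-k}}).$$

*Proof.* Put $u_0=w$ and $\alpha_j=1/2+2^{-j-1}$. Feasibility gives $h\le\sqrt w$ and $u_j^2\le hu_{j-1}$, hence $u_j\le w^{\alpha_j}$. Since $w^\mu\le n\mu$, the first three upper bounds follow.

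For $\mu\le1$, the point $w=\mu$, $h=\sqrt\mu$, $u_j=\mu^{\alpha_j}/k$ for $j\ge1$, and $x=0$ is feasible. Comparing diagonal entries in Lemma 2.2 gives the matching lower bounds. In particular,

$$q:=(u_k^\mu)^2/w^\mu=\Theta(\mu^{2^{-k}}).$$

With the other variables fixed, $x^\mu$ maximizes

$$\psi(x)=\log\det D(xI+J,h^\mu)+\log(1+x-q)+\log(1-x).$$

For small $\mu$, the domain is a subinterval of $(-1,1)$ containing $0$. Conjugation by a diagonal matrix of alternating signs takes $xI+J$ to $xI-J$. Thus $xI+J$ and $-xI+J$ have the same singular values, and the first term of $\psi$ is even by Lemma 2.7(a). Consequently $\psi'(0)=q/(1-q)$.

All three terms are concave, and the last gives $\psi''\le-1/4$. Hence $0<x^\mu\le4q/(1-q)$. On $[0,x^\mu]$, the function $\psi''$ is bounded uniformly for small $\mu$. It follows that $x^\mu=\Theta(q)$. □

**Theorem 3.4.** *For $k,p\ge2$, the problem given by (4) has data in $\{0,\pm1,2\}$ and degree of singularity three, and $\operatorname{dist}(S^\mu,\mathcal S^*)=O(\sqrt\mu)$. For every choice of $Q^\mu\in\mathcal E(S^\mu)$, the following hold.*

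*(a) Both $\|S^\mu-S^{**}\|$ and $\operatorname{dist}(Q^\mu,\mathcal E(S^{**}))$ are $\Theta(\mu^{2^{-k}})$. For $p=2$ the exponent is $2^{11-n}$.*

*(b) If $p=2^k$, then also $\operatorname{dist}(Q^\mu,\mathcal E^*)=\Theta(\mu^{2^{-k}})$, and $2^{-k}\le5/n$.*

*Proof.* Write $x=x^\mu$ and $h=h^\mu$. Lemma 3.3 gives $S^{**}=S(0)$, $h=o(x)$ and $\|S^\mu-S^{**}\|=\Theta(x)$. Proposition 3.1 excludes $d\le2$, so $d=3$ by Lemma 3.2. For small $\mu$, setting all variables except $x$ to zero gives an optimal solution within $O(\sqrt\mu)$. Lemma 2.3 gives the upper bounds for the bases in (a) and (b), so it remains to prove the lower bounds.

(a) Let $Q\in\mathcal E(S^{**})$ and $\delta=\|Q^\mu-Q\|$. Replacing $Q^\mu$ by $Q$ in the eigenvalue decomposition of $S^\mu$ moves that matrix by $O(\delta)$ and makes it commute with $S^{**}$. Hence $S^\mu S^{**}-S^{**}S^\mu=O(\delta)$. The leading $p\times p$ block of this commutator is $x(J^T-J)$. Therefore $\delta=\Omega(x)$.

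(b) Let $a=(1;-x;\dots;(-x)^{p-1})$ and $v=(0;a;0)/\|a\|$, partitioned as in Lemma 2.7. Since $p=2^k$,

$$\|(S^\mu-(2-h)I)v\|\le\|(xI+J)a\|=x^p=O(\mu).$$

All but one of the singular values of $xI+J$ tend to $1$. The eigenvalues of the last five blocks of (4) tend to $0$ or $1$. By Lemma 2.7(a), for small $\mu$ all but one of the eigenvalues of $S^\mu$, counted with multiplicity, are at distance at least $h$ from $2-h$. Expanding $v$ in the basis $Q^\mu$ shows that some column of $Q^\mu$ is within $O(\mu/h)=O(\sqrt\mu)$ of $v$ or $-v$.

An optimal slack matrix has first block $D(\tilde xI+J,0)$ for some $\tilde x$. Suppose that one of its eigenvectors is at distance less than $1/2$ from $\pm v$. By Lemma 2.7(b), the middle part of this eigenvector is a nonzero element of $\ker(\tilde xI+J)$. Then $\tilde x=0$, and the middle part is a multiple of $e_1$. Comparing second coordinates shows that the eigenvector is at distance at least $x/\|a\|$ from $\pm v$. Hence

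$$\operatorname{dist}(Q^\mu,\mathcal E^*)\ge\min\{1/2,\ x/\|a\|\}-O(\sqrt\mu)=\Omega(x).$$

Finally, $n=2^{k+1}+k+7\le5\cdot2^k$. □

**Remark 2.** By Lemma 3.3, a substitution $\mu=t^\nu$ with integer $\nu\ge1$ can make this central path analytic at $t=0$ only if $2^k$ divides $\nu$. Such substitutions underlie the higher-order method of Mohammad-Nezhad et al. (2026). The required exponent is thus not bounded in terms of the degree of singularity.

## 4. On the identification of eigenvector bases in a neighborhood of the central path

Under strict complementarity, the bases of central solutions are within $O(\mu)$ of $\mathcal E^*$ by Proposition 3.1. We now show that the exponent can drop to $2^{-\Omega(n^2)}$ in every neighborhood of the path. The plan is to encode $k^2$ successive squarings in the kernel of a matrix of order $3k-1$. Lemma 2.7 then forces any optimal solution with a nearby basis to satisfy the same equations.

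### 4.1. A chain of squarings in one matrix product

Let $k\ge1$ and $r=k^2$. Number the pairs $(i,j)\in\{1,\dots,k\}^2$ by $t(i,j)\in\{1,\dots,r\}$ in order of nondecreasing $j-i$, breaking ties arbitrarily. For $y\in\mathbb R^{r+1}$, define $U(y)\in\mathbb R^{(2k-1)\times k}$, $V(y)\in\mathbb R^{k\times(2k-1)}$ and $Z(y)\in\mathbb R^{k\times k}$ by

$$U_{i+j-1,\,j}=V_{i,\,i+j-1}=y_{t(i,j)},\qquad Z_{ij}=y_{t(i,j)+1},$$

with all other entries zero. Put

$$G(y)=\begin{pmatrix}I&U(y)\\V(y)&Z(y)\end{pmatrix},\qquad\text{so that}\qquad\ker G=\{(-Uv;v)\mid (Z-VU)v=0\}.\tag{5}$$

**Lemma 4.1.**

*(a) If $Z(y)=V(y)U(y)$ and $\max_t|y_t|\le1/(4k)$, then*

$$\tfrac45y_t^2\le y_{t+1}\le\tfrac43y_t^2,\qquad t=1,\dots,r.$$

*In particular, if also $y_{r+1}=0$, then $y=0$.*

*(b) Near $s=0$ there is an analytic curve $y(s)$ of solutions of $Z=VU$ with $y(0)=0$ and $y_1(s)=s$. It satisfies $y_{r+1}(s)=\Theta(s^{2^r})$.*

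*Proof.* We have

$$(VU)_{ij}=\sum_l y_{t(i,j+l)}\,y_{t(i+l,j)},$$

where $l$ runs over the at most $k$ integers for which both pairs exist. The term with $l=0$ is $y_{t(i,j)}^2$. If $l>0$, then $t(i,j+l)>t(i,j)$. If $l<0$, then $t(i+l,j)>t(i,j)$. Thus every other term contains a later variable.

Put $M_t=\max_{t\le t'\le r+1}|y_{t'}|$. The hypotheses of (a) give

$$|y_{t+1}-y_t^2|\le\tfrac14M_{t+1},\qquad t=1,\dots,r.\tag{6}$$

Applying (6) to all indices from $t$ on yields $M_{t+1}\le M_t^2+\frac14M_{t+1}$. Hence $M_{t+1}\le\frac43M_t^2\le\frac13M_t$, which implies $M_t=|y_t|$ for every $t$. Now (6) reads $|y_{t+1}-y_t^2|\le\frac14|y_{t+1}|$, and (a) follows.

At $y=0$, the Jacobian of $Z-VU$ with respect to $y_2,\dots,y_{r+1}$ is a permutation matrix. The implicit function theorem gives the curve, and (a) gives the order of its last coordinate. □

### 4.2. A strictly complementary problem

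Given $n\ge5$, let $k=\lfloor(n+1)/6\rfloor$ and $w=y_{r+1}$. Define

$$S(y)=D(G(y),w)\oplus I_{n-6k+1}\oplus(w),\tag{7}$$

where the middle block may be empty. Write $S(0)=K\oplus(0)$. By Lemma 2.7(a), the eigenvalues of $K$ lie in $\{1,2,3\}$.

**Lemma 4.2.** *The problem given by (7) satisfies Assumptions 1 and 2 and is strictly complementary. Its only primal optimal solution is $e_ne_n^T$. The matrix $\mu K^{-1}\oplus(1)$ is primal feasible for every $\mu\ge0$.*

*Proof.* Each of $y_1,\dots,y_r$ has a position of its own in $U$, and $w$ has the last diagonal position. This gives Assumption 1. The point with $w=1/2$ and all other variables zero is strictly feasible by Lemma 2.7(a).

The off-diagonal nonzero entries of $K^{-1}$ lie in the positions of the identity blocks of $G$ and $G^T$, where no variable occurs. The two diagonal blocks of $D(G(0),0)^{-1}$ are equal, so the terms $wI$ and $-wI$ cancel in the inner product. Therefore

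$$D(G(0),0)^{-1}\bullet\big(D(G(y),w)-D(G(0),0)\big)=0\quad\text{for all }y.\tag{8}$$

It follows that $\mu K^{-1}\oplus(1)$ satisfies (3). Taking $\mu>0$ proves Assumption 2. Taking $\mu=0$ gives the matrix $e_ne_n^T$, which is strictly complementary to $S(0)$. Any matrix complementary to $S(0)$ is a multiple of $e_ne_n^T$, and (3) fixes the multiple. □

**Theorem 4.3.** *Let $n\ge5$ and $k=\lfloor(n+1)/6\rfloor$. The strictly complementary problem given by (7) has data in $\{0,\pm1,2\}$. For every sufficiently small $\mu>0$ it has a strictly feasible solution $(X^\circ,y^\circ,S^\circ)$ with $X^\circ\bullet S^\circ=n\mu$ such that, as $\mu\to0$:*

*(a) $X^\circ S^\circ/\mu\to I$, so the solution eventually lies in $\mathcal N_\kappa(\xi)$ for every $\xi>1$;*

*(b) $\operatorname{dist}(X^\circ,\mathcal P^*)+\operatorname{dist}(S^\circ,\mathcal S^*)=O(\mu)$;*

*(c) uniformly over all $Q\in\mathcal E(S^\circ)$,*

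$$\operatorname{dist}(Q,\mathcal E^*)=\Theta\big(\mu^{2^{-k^2}}\big).$$

*Proof.* By Lemma 4.1(b), for small $\mu$ there is $s=\Theta(\mu^{2^{-r}})$ with $y_{r+1}(s)=\mu$. Put

$$y^\circ=y(s),\qquad S^\circ=S(y^\circ),\qquad X^\circ=\mu K^{-1}\oplus(1).$$

The leading block of $S^\circ$ of order $n-1$ is $K+O(s)$. This proves strict feasibility and (a). By (3), $X^\circ\bullet S^\circ=X^\circ\bullet S(0)+\mu=n\mu$. Replacing the last coordinate of $y^\circ$ by zero gives a dual optimal solution, and $X^\circ-e_ne_n^T=O(\mu)$. This proves (b).

Since $S^\circ-S(0)=O(s)$, Lemma 2.3 gives the upper bound in (c).

For the lower bound, we first find the eigenspace of $S^\circ$ for the eigenvalue $2-\mu$, where $\mu<1$. A vector $(v_1;v_2;v_3)$ belongs to it exactly when

$$2\mu v_1+G(y^\circ)v_2=0,\qquad G(y^\circ)^Tv_1=0,\qquad v_3=0.$$

Multiplying the first equation by $v_1^T$ shows that $v_1=0$. The eigenspace thus consists of the vectors $(0;v_2;0)$ with $v_2\in\ker G(y^\circ)$. It has dimension $k$ by (5).

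Consequently, any $Q\in\mathcal E(S^\circ)$ has $k$ columns spanning this eigenspace. By (5), their middle parts form a matrix

$$R=\big(-U(y^\circ)T;\ T\big),\qquad T\in\mathbb R^{k\times k}.$$

Since $R^TR=I$ and $U(y^\circ)=O(s)$, the singular values of $T$ tend to $1$, uniformly in $Q$.

Suppose that $\tilde y$ is optimal and that $\tilde Q\in\mathcal E(S(\tilde y))$ satisfies $\|Q-\tilde Q\|\le s/2$. Let $\tilde R=(\tilde T_0;\tilde T)$ be the submatrix of $\tilde Q$ in the position of $R$. For small $s$,

$$\|\tilde T_0\|=O(s),\qquad \tilde T\text{ is invertible},\qquad\|\tilde T^{-1}\|_2\le2.$$

Optimality means $\tilde y_{r+1}=0$, so the first block of $S(\tilde y)$ is $D(G(\tilde y),0)$. Lemma 2.7(b) applies to each of the $k$ selected columns of $\tilde Q$ and gives $G(\tilde y)\tilde R=0$. As $\tilde T$ is invertible, (5) yields

$$Z(\tilde y)=V(\tilde y)U(\tilde y),\qquad U(\tilde y)=-\tilde T_0\tilde T^{-1}=O(s).$$

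All of $\tilde y_1,\dots,\tilde y_r$ are entries of $U(\tilde y)$. Hence Lemma 4.1(a) applies for small $s$, and it gives $\tilde y=0$. Then $\tilde T_0=0$. Since $s$ is an entry of $U(y^\circ)$, we obtain

$$\|Q-\tilde Q\|\ge\|U(y^\circ)T\|\ge\frac{s}{\|T^{-1}\|_2}>\frac s2,$$

a contradiction. Therefore $\operatorname{dist}(Q,\mathcal E^*)\ge s/2$ for small $s$, which proves (c). □

**Corollary 4.4.** *For $n\ge5$, the infimum of $\upsilon^*$ over the problems of order $n$ satisfying Assumptions 1 and 2 lies between $2^{-9n^2}$ and $2^{-\lfloor(n+1)/6\rfloor^2}$. The same bounds hold over the strictly complementary problems with a unique primal optimal solution and data in $\{0,\pm1,2\}$.*

*Proof.* The lower bound is Theorem 2.5(b).

For the upper bound, take $S^\circ$ from Theorem 4.3 and choose $Q\in\mathcal E(S^\circ)$ with last column $e_n$. Let $\omega$ be the corresponding vector of eigenvalues, and put $\zeta=(Q,e_n,y^\circ,\omega)$. These points form a bounded set. They satisfy every condition of (1) except that $\lambda_n\omega_n=\mu$, so $\operatorname{res}(\zeta)=\mu$. By (2) and Theorem 4.3(c), $\operatorname{dist}(\zeta,\mathcal C^*)=\Omega(\mu^{2^{-k^2}})$. No exponent larger than $2^{-k^2}$ is therefore admissible. □

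**Remark 3.** For small $\mu$, the vector $e_n$ spans the eigenspace of the largest eigenvalue of $X^\circ$, and also that of the smallest eigenvalue of $S^\circ$. The solutions in Theorem 4.3 thus reveal the optimal partition exactly. Nevertheless, their eigenvector bases come within $\epsilon$ of $\mathcal E^*$ only when $\log(1/\mu)\ge2^{k^2}\log(1/\epsilon)-O(1)$.

## 5. Concluding remarks

The subspaces of the optimal partition are always approximated along the central path with Sturm's exponent $2^{-d}$. Under uniqueness, the same exponent holds for the spectral optimality conditions (1). Without uniqueness, the worst-case exponent for (1) is $2^{-\Theta(n^2)}$, even under strict complementarity. On the central path, the degree of singularity controls the convergence of solutions and bases when it is at most two, and fails to do so at degree three.

Two questions remain. We have not determined the constant in the exponent $\Theta(n^2)$, which Corollary 4.4 places asymptotically between $1/36$ and $9$. Also, at degree three our exponent for exact central solutions is exponentially small for the distance to the bases of the limit point, but only of order $1/n$ for the distance to all optimal bases. We do not know whether the latter can be exponentially small at a bounded degree.
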